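# Block Dimension and the Complexity of Decomposition in Extended Monotropic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$\begin{aligned}&\text{minimize}&&\sum_{i=1}^m f_i(x_i)\\&\text{subject to}&&x\in X,\end{aligned}$$

where each block $x_i$ lies in the unit ball of $\Re^d$, $X$ is a known compact convex set, and each $f_i$ is a convex 1-Lipschitz function known only to agent $i$. We ask how many rounds of simultaneous messages are needed to solve it, when computation is free. The answer changes abruptly between $d=2$ and $d=3$. For $d\le2$, the duality gap can be reduced to $\epsilon$ in $O(\log(m/\epsilon))$ rounds, with messages of polylogarithmic length. For $d=3$ and large $m$, no randomized method with at most $m^{1/42}$ rounds and $m^{1/42}$ bits per message can always estimate the optimal value to within $1/3$, even if the blocks are coupled only by linear equations. For sufficiently large fixed $d$ and polyhedral $X$, the exponent of the number of rounds comes arbitrarily close to $1/2$, for messages of any prescribed polynomial length. Interior point methods show that $1/2$ cannot be exceeded.

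## 1. INTRODUCTION

An extended monotropic program, in the sense of Bertsekas [Ber08], minimizes a sum of convex functions of separate blocks of variables over a subspace. When the blocks are scalars, it is a monotropic program in the sense of Rockafellar [Roc84]. The paper [Ber08] examines how much of the scalar duality theory survives for larger blocks. A principal use of that theory is decomposition: a coordinator handles the coupling, consults all the blocks in parallel, and repeats until the duality gap is small. Here we examine how the number of repetitions depends on the dimension of the blocks.

Let $B$ be the closed Euclidean unit ball of $\Re^d$. Our problem is

$$\begin{aligned}&\text{minimize}&&F(x)=\sum_{i=1}^m f_i(x_i)\\&\text{subject to}&&x\in X,\end{aligned}\tag{1.1}$$

where $m\ge2$ and $X\subset B^m$ is nonempty, compact, and convex. Throughout, each $f_i:\Re^d\mapsto\Re$ is convex and 1-Lipschitz, with $f_i(0)=0$. The optimal value is denoted by $f^*$. An important case is

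$$X=\{x\in B^m\mid Ax=c\}.\tag{1.2}$$

If we absorb the constraint $x_i\in B$ into $f_i$ and add a scalar variable fixed at 1, this is an extended monotropic program with blocks of dimension at most $d$. A general $X$ corresponds to one additional block, whose cost is the indicator function of $X$.

The set $X$ is known to all, while $f_i$ is known only to agent $i$. In each round, every agent sends a message of $b$ bits. We prove the following.

(1) If $d\le2$, then for every $X$ the duality gap can be reduced to $\epsilon$ in $O(\log(m/\epsilon))$ rounds, with $b=O(\log^3(m/\epsilon))$ (Prop. 3.2).

(2) If $d\ge3$ and $m$ is large, there is a set of the form (1.2) for which $m^{1/42}$ rounds with $b\le m^{1/42}$ do not suffice to estimate $f^*$ to within $1/3$ [Prop. 5.1(a)]. For $d=2$, a bounded number of rounds suffices at this accuracy and message length.

(3) For every $\theta<1/2$ and $\kappa>0$ there is a fixed $d$ such that, for large $m$ and a suitable polytope $X$, $m^\theta$ rounds with $b\le m^\kappa$ do not suffice for accuracy $1/3$ [Prop. 5.1(b)].

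For every fixed $d$ and every $X$, path following takes $O(\sqrt m\log(m/\epsilon))$ rounds (Prop. 4.1). Thus (3) shows that the square root in the iteration count of interior point methods is essentially optimal among all decomposition methods, already for blocks of bounded size. The lower bounds place no restriction on what the coordinator computes or on what the messages mean.

Let us relate these results to earlier work. Communication complexity was brought into convex optimization by Tsitsiklis and Luo [TsL87]. For sums of functions of few variables, Dong et al. [DJL22] obtain a nearly linear total number of subgradient evaluations, and Ghadiri et al. [GLP24] obtain corresponding bounds on the total number of bits. These methods choose their queries adaptively, and their guarantees concern totals rather than rounds. The polynomial lower bounds on parallel rounds of Nemirovski [Nem94] and Bubeck et al. [BJL19] concern a single function of many variables, accessed through a local oracle. Assadi, Karpov, and Zhang [AKZ19] give a tradeoff between rounds and bits for low-dimensional linear programs, which is informative for at most logarithmically many rounds. We know of no earlier polynomial lower bound for blocks of bounded dimension at constant accuracy.

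The method of Section 3 belongs to the family of polyhedral approximation methods developed for extended monotropic programs by Bertsekas and Yu [BeY11]. For scalar blocks, refinement of a grid around the current iterate goes back at least to Meyer [Mey79]. Hochbaum and Shanthikumar [HoS90] analyzed such a scheme in terms of the subdeterminants of the constraint matrix. Our choice of points handles planar blocks, and gives a rate that does not depend on $X$. It therefore also covers the separable programs with nonlinear constraints studied by Tseng [Tse09], under our boundedness and Lipschitz assumptions (Example 3.1).

Section 2 introduces the dual problem and the model of coordination. Sections 3 and 4 contain the upper bounds, and Section 5 the lower bounds. We write $x'y$ for the inner product and $\|x\|$ for the Euclidean norm. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\mathrm{KL}(\cdot\|\cdot)$ use natural logarithms, and $\mathbb F_D$ is the field with $D$ elements.

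## 2. THE DUAL PROBLEM AND THE COORDINATION MODEL

Define

$$g_i(\lambda_i)=\max_{x_i\in B}\{\lambda_i'x_i-f_i(x_i)\},\qquad \sigma(\lambda)=\min_{x\in X}\lambda'x,\qquad q(\lambda)=\sigma(\lambda)-\sum_{i=1}^m g_i(\lambda_i).$$

The dual problem is to maximize $q$. Each $g_i$ is convex, 1-Lipschitz, and known to agent $i$. For $x\in X$, the gap splits into nonnegative terms:

$$F(x)-q(\lambda)=\big(\lambda'x-\sigma(\lambda)\big)+\sum_{i=1}^m\big(f_i(x_i)+g_i(\lambda_i)-\lambda_i'x_i\big).\tag{2.1}$$

We need the following standard facts.

**Proposition 2.1:** We have $\max_{\lambda\in B^m}q(\lambda)=f^*$, and

$$\min_{\lambda_i\in B}\{g_i(\lambda_i)-\lambda_i'x_i\}=-f_i(x_i),\qquad\forall\ x_i\in B.$$

**Proof:** The $i$th term of the sum in Eq. (2.1) vanishes when $\lambda_i\in\partial f_i(x_i)$, and $\partial f_i(x_i)$ is a nonempty subset of $B$. This proves the second assertion. If $x^*$ is optimal, there are $\lambda_i^*\in\partial f_i(x_i^*)$ such that $x^*$ minimizes $\lambda^{*\prime}x$ over $X$. All terms of Eq. (2.1) then vanish. **Q.E.D.**

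**Definition 2.1:** Let $X$ be given. A *protocol* with $R$ rounds and message length $b$ operates as follows. In each round, all agents simultaneously publish a string of $b$ bits. The string of agent $i$ may depend on $f_i$, on all strings of earlier rounds, and on shared random bits. The output is a function of the published strings and the random bits. The protocol *attains accuracy* $\epsilon$ if, for every choice of the $f_i$, it outputs a number within $\epsilon$ of $f^*$ with probability at least $2/3$.

A protocol that finds a nearly optimal primal or dual vector can estimate its cost in one more round, using messages of logarithmic length. Hence lower bounds for estimating $f^*$ also apply to these tasks.

## 3. INNER LINEARIZATION OF TWO-DIMENSIONAL BLOCKS

In this section $d=2$. The case $d=1$ follows by adding a coordinate fixed at zero.

An accurate description of a convex function of two variables requires a number of bits that is polynomial in the inverse accuracy. We will need much less, because an error proportional to the terms of Eq. (2.1) can be tolerated. Seen from the current iterate, a point has a distance, a cost level, and a direction. The first two matter only up to a factor $1+\delta$. In the plane the direction is a single number, so its two extreme values account for all the others.

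**Proposition 3.1:** Let $\phi:\Re^2\mapsto\Re$ be convex and 1-Lipschitz, with $|\phi(0)|\le1$. Let $\bar y,v\in B$ and $\delta,\tau\in(0,1/2]$, and put

$$c=\min_{y\in B}\{\phi(y)-v'y\},\qquad e(y)=\phi(y)-v'y-c.$$

There is a convex 1-Lipschitz function $\hat\phi\ge\phi$, specified by $O(\delta^{-2}\log^3(1/\tau))$ bits, such that for all $y\in B$ the point $\tilde y=(y+\delta\bar y)/(1+\delta)$ satisfies

$$\hat\phi(\tilde y)-v'\tilde y-c\le(1+\delta)e(y)+2\delta e(\bar y)+7\tau.\tag{3.1}$$

**Proof:** The function $e$ is 2-Lipschitz, and $0\le e\le4$ on $B$. Let $\Gamma$ consist of the numbers $(\tau/2)(1+\delta)^j$, $j=0,1,\ldots$, up to the first one that is at least 4. For each of the four signed coordinate vectors $a$, and all $r,t\in\Gamma$, consider the compact convex set

$$C(a,r,t)=\big\{p\in B\mid r\le a'(p-\bar y)\le(1+\delta)r,\ e(p)\le t\big\}.$$

Let $a_\perp$ be a unit vector orthogonal to $a$. If the set is nonempty, choose in it a minimizer $p^-$ and a maximizer $p^+$ of the slope

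$$\frac{a_\perp'(p-\bar y)}{a'(p-\bar y)}.$$

Let $P$ consist of $\bar y$ and all the chosen points, so that $|P|=O(\delta^{-2}\log^2(1/\tau))$.

For each $p\in P$, record a point $\hat p$ with $\|\hat p-p\|\le\tau$ and a number $\phi_p\in[\phi(\hat p),\phi(\hat p)+\tau]$. This takes $O(\log(1/\tau))$ bits per point. Define

$$\hat\phi(y)=\min_\alpha\Big\{\sum_{p}\alpha_p\phi_p+\Big\|y-\sum_p\alpha_p\hat p\Big\|\Big\},$$

where $\alpha$ ranges over the probability vectors on $P$. This function is convex and 1-Lipschitz. It majorizes $\phi$, and $\hat\phi\le\phi+3\tau$ on $P$. Write $\hat e(y)=\hat\phi(y)-v'y-c$.

Fix $y\in B$. If $\|y-\bar y\|\le\tau$, then

$$\hat e(\tilde y)\le\hat e(\bar y)+2\tau\le e(\bar y)+5\tau\le e(y)+7\tau,$$

and Eq. (3.1) holds. Otherwise $a'(y-\bar y)\ge\tau/2$ for some $a$, so $y$ belongs to a set $C(a,r,t)$ with $t\le(1+\delta)e(y)+\tau/2$. The slope of $y$ lies between those of the corresponding points $p^\pm$. Therefore

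$$y-\bar y=\beta^-(p^--\bar y)+\beta^+(p^+-\bar y)$$

for some $\beta^\pm\ge0$. Taking the inner product with $a$ gives $(1+\delta)^{-1}\le\beta^-+\beta^+\le1+\delta$. Thus $\tilde y$ is a convex combination of $p^-$, $p^+$, and $\bar y$, with weights $\beta^\pm/(1+\delta)$ on the first two. The weight on $\bar y$ is at most $1-(1+\delta)^{-2}\le2\delta$. By convexity, $\hat e(\tilde y)\le t+2\delta e(\bar y)+3\tau$, which implies Eq. (3.1). **Q.E.D.**

The method applies this construction to the primal and the dual problem at the same time. Given $\bar x\in X$ and $\bar\lambda\in B^m$, agent $i$ publishes:

(1) The function $\hat f_i$ obtained from $(\phi,\bar y,v)=(f_i,\bar x_i,\bar\lambda_i)$.

(2) The function $\hat g_i$ obtained from $(\phi,\bar y,v)=(g_i,\bar\lambda_i,\bar x_i)$.

The next iterates are

$$x^+\in\arg\min_{x\in X}\hat F(x),\qquad\lambda^+\in\arg\max_{\lambda\in B^m}\hat q(\lambda),$$

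where $\hat F(x)=\sum_i\hat f_i(x_i)$ and $\hat q(\lambda)=\sigma(\lambda)-\sum_i\hat g_i(\lambda_i)$. The points selected in (2) are $t$-subgradients at $\bar x_i$ of the restriction of $f_i$ to $B$. Thus, where the $\epsilon$-descent method of [Ber08] uses one approximate subdifferential per block, we sample a geometric sequence of them.

**Proposition 3.2:** Let $d\le2$, $\epsilon\in(0,1)$, and $\delta\in(0,1/12]$. For every $X$ there is a deterministic protocol with

$$R=\left\lceil\frac{\log(4m/\epsilon)}{\log\big(1/(6\delta)\big)}\right\rceil,\qquad b=O\big(\delta^{-2}\log^3(m/\epsilon)\big),$$

which attains accuracy $\epsilon$ and finds $x\in X$ and $\lambda$ with $F(x)-q(\lambda)\le\epsilon$. The implied constant is absolute.

**Proof:** Let $\Delta=F(\bar x)-q(\bar\lambda)$, and let $x^*$ be optimal. For $\lambda=\bar\lambda$, the terms of the sum in Eq. (2.1) are the functions $e$ used to construct the $\hat f_i$. The remaining term $e_0(x)=\bar\lambda'x-\sigma(\bar\lambda)$ is convex and nonnegative on $X$. Hence the point $\tilde x=(x^*+\delta\bar x)/(1+\delta)\in X$ satisfies

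$$e_0(\tilde x)\le(1+\delta)e_0(x^*)+2\delta e_0(\bar x).$$

Adding to this the $m$ inequalities (3.1), we obtain

$$\hat F(\tilde x)-q(\bar\lambda)\le(1+\delta)\big(f^*-q(\bar\lambda)\big)+2\delta\Delta+7m\tau.$$

Since $f^*-q(\bar\lambda)\le\Delta$, it follows that $\hat F(x^+)\le f^*+3\delta\Delta+7m\tau$.

Now fix $x=\bar x$ in Eq. (2.1). By Prop. 2.1, the terms of the sum are the functions $e$ used to construct the $\hat g_i$. The term $\lambda'\bar x-\sigma(\lambda)$ is convex and nonnegative. The same argument, with a dual optimal $\lambda^*\in B^m$, gives $\hat q(\lambda^+)\ge f^*-3\delta\Delta-7m\tau$. Consequently

$$F(x^+)-q(\lambda^+)\le\hat F(x^+)-\hat q(\lambda^+)\le6\delta\Delta+14m\tau.$$

Start with any $\bar x\in X$ and $\bar\lambda=0$, so that $\Delta\le2m$, and take $\tau=\epsilon/(56m)$. After $R$ rounds, the known numbers $\hat F(x^+)$ and $\hat q(\lambda^+)$ enclose $f^*$ and differ by at most $2m(6\delta)^R+28m\tau\le\epsilon$. **Q.E.D.**

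The choice $\delta=1/12$ gives assertion (1) of the Introduction. For large $m$, the choice $\delta=m^{-1/100}$ gives accuracy $1/3$ in a bounded number of rounds, with $b\le m^{1/42}$.

**Example 3.1: (Separable Nonlinear Constraints)**

Consider a feasible problem of the form

$$\begin{aligned}&\text{minimize}&&\sum_{j=1}^n\phi_{0j}(\xi_j)\\&\text{subject to}&&\sum_{j=1}^n\phi_{kj}(\xi_j)\le c_k,\quad k=1,\ldots,r,\qquad\xi\in[-1,1]^n.\end{aligned}$$

Each $\phi_{kj}:\Re\mapsto\Re$ is convex, is 1-Lipschitz, vanishes at 0, and is held by its own agent. Introduce $m=(r+1)n$ planar blocks $(\xi_j,t_{kj})/2$. Let $X$ be defined by $|\xi_j|\le1$, $|t_{kj}|\le1$, and $\sum_jt_{kj}\le c_k$ for $k\ge1$. With $\omega=\epsilon/(3n)$, use the costs

$$\tfrac14\,\omega\,\phi_{0j}(\xi_j),\qquad\tfrac14\max\{0,\phi_{kj}(\xi_j)-t_{kj}\},\quad k\ge1.$$

If $v^*$ is the original optimal value, then $4f^*\le\omega v^*$. Hence an $(\omega\epsilon/4)$-optimal solution has original cost at most $v^*+\epsilon$, and total constraint violation at most $\omega(2n+1)\le\epsilon$. By Prop. 3.2, it is found in $O(\log(m/\epsilon))$ rounds. No Slater condition is needed.

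## 4. PATH FOLLOWING FOR BLOCKS OF ANY DIMENSION

The next proposition adapts a known method: path following [NeN94], with the set $X$ kept in the Newton subproblem as in Tran-Dinh, Kyrillidis, and Cevher [TKC14]. We give the proof to verify that short messages suffice.

Every convex body $C\subset\Re^n$ has a $\nu$-self-concordant barrier $\psi$ with $1\le\nu=O(n)$ [NeN94]. For $z\in\mathrm{int}(C)$, let $\|\cdot\|_z$ be the norm defined by $\nabla^2\psi(z)$, and let $\|\cdot\|_z^*$ be its dual. We use the following properties ([Nes04], Sections 4.1 and 4.2).

(1) We have $\|\nabla\psi(z)\|_z^*\le\sqrt\nu$, which is the condition defining $\nu$. Moreover, $\nabla\psi(z)'(y-z)\le\nu$ for all $y\in C$.

(2) If $r=\|y-z\|_z<1$, then $y\in\mathrm{int}(C)$, the norms at $y$ and $z$ differ by a factor of at most $(1-r)^{-1}$, and

$$\|\nabla\psi(y)-\nabla\psi(z)-\nabla^2\psi(z)(y-z)\|_z^*\le r^2/(1-r).$$

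(3) If $y\in\mathrm{int}(C)$ and $r=\|y-z\|_z$, then $(\nabla\psi(y)-\nabla\psi(z))'(y-z)\ge r^2/(1+r)\ge r-1$.

Applying (3) to $z$ and the midpoint of $z$ and $y$, and (1) at that midpoint, we obtain

$$\nabla\psi(z)'(y-z)+\|y-z\|_z\le2\nu+2,\qquad\forall\ y\in C.\tag{4.1}$$

**Proposition 4.1:** For every $d$, $X$, and $\epsilon\in(0,1)$, there is a deterministic protocol with $R=O(\sqrt m\log(m/\epsilon))$ and $b=O(\log m)$ that attains accuracy $\epsilon$ and finds an $\epsilon$-optimal $x\in X$. The implied constants depend only on $d$.

**Proof:** Let $C_i=\{(x_i,t_i)\mid\|x_i\|\le2,\ f_i(x_i)\le t_i\le3\}$, with a barrier $\psi_i$ of parameter $\nu_0=O(d)$. Choose $x^0\in X$ and put $z_i^0=(x_i^0,2)$. The body $C_i$ contains the ball of radius $1/2$ about $z_i^0$, and has diameter less than 8. Hence $\|\nabla\psi_i(z_i^0)\|\le2\nu_0$ by (1), and $\|\cdot\|_z^*\le4\|\cdot\|$ by (2). It follows that

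$$\psi(z)=\sum_i\big(\psi_i(z_i)-\nabla\psi_i(z_i^0)'z_i\big)$$

is a barrier for $\prod_iC_i$ with parameter $\nu=81\nu_0^2m$, and that $\nabla\psi(z^0)=0$.

Let $Z=\{(x,t)\mid x\in X\}$, let $N_Z(z)$ be its normal cone, and define $c$ by $c'z=\sum_it_i$. We maintain $z\in Z$ in the domain of $\psi$, a vector $s$, and a scalar $\mu>0$ such that

$$s-\mu c\in N_Z(z),\qquad\|s+\nabla\psi(z)\|_z^*\le1/20.\tag{4.2}$$

Initially $z=z^0$, $\mu=1/(80\sqrt m)$, and $s=\mu c$.

In each round the agents publish the blocks of a vector $\hat g$ and of a symmetric block diagonal matrix $\hat H$ satisfying

$$\|\hat g-\nabla\psi(z)\|_z^*\le0.01,\qquad0.99\,\nabla^2\psi(z)\preceq\hat H\preceq1.01\,\nabla^2\psi(z).$$

Put $\alpha=1+1/(40\sqrt\nu)$ and $\mu^+=\alpha\mu$. Let $z^+$ minimize $(\mu^+c+\hat g)'y+\frac12(y-z)'\hat H(y-z)$ over $y\in Z$, and let $s^+=-\hat g-\hat H(z^+-z)$.

Then $s^+-\mu^+c\in N_Z(z^+)$, while $\alpha s-\mu^+c\in N_Z(z)$. Also $\|\alpha s+\hat g\|_z^*\le0.09$, by (1) and Eq. (4.2). With $r=\|z^+-z\|_z$, monotonicity of the normal cone gives

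$$0.99\,r^2\le(z^+-z)'\hat H(z^+-z)\le-(\alpha s+\hat g)'(z^+-z)\le0.09\,r.$$

Thus $r\le0.1$, and (2) yields

$$\|s^++\nabla\psi(z^+)\|_{z^+}^*\le\frac1{1-r}\Big(\frac{r^2}{1-r}+0.01+0.01r\Big)<\frac1{20}.$$

So Eq. (4.2) is preserved.

Let $x^*$ be optimal, and let $z_i^*=(x_i^*,f_i(x_i^*))$. By Eqs. (4.2) and (4.1),

$$\mu(c'z-f^*)\le s'(z-z^*)\le2\nu+2.$$

Since $f^*\le F(x)\le c'z$, we may stop when $\mu\ge(2\nu+2)/\epsilon$. This takes $O(\sqrt m\log(m/\epsilon))$ rounds.

It remains to count bits. In the first round the gradient is zero. By (2) and Eq. (4.1), the eigenvalues of each Hessian block lie between $1/16$ and $(4\nu_0+4)^2$. In later rounds, agent $i$ uses coordinates in which its previously published matrix is the identity. In these coordinates its Hessian has eigenvalues in $[1/2,2]$, and its gradient has norm $O(\nu_0)$. In both cases it suffices to round a bounded number of bounded entries to a precision of order $1/\sqrt m$. **Q.E.D.**

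## 5. LOWER BOUND THEOREM

The following is our main result.

**Proposition 5.1:**

(a) Let $d\ge3$. For all sufficiently large $m$, there is a set $X$ of the form (1.2) for which no protocol with $R\le m^{1/42}$ and $b\le m^{1/42}$ attains accuracy $1/3$.

(b) Let $0<\theta<1/2$ and $\kappa>0$. There is a dimension $d$ such that, for all sufficiently large $m$, there is a polytope $X\subset B^m$ for which no protocol with $R\le m^\theta$ and $b\le m^\kappa$ attains accuracy $1/3$.

We will arrange that $f^*$ is the last bit of a walk through hidden tables, as in the pointer chasing problems of communication complexity [NiW93]. The obstacle is convexity. A feasible point can be a mixture of walks, and when two walks enter a small block in different directions, one can mask the penalty of the other. We must ensure that such encounters are rare compared with the penalized steps, while using few blocks.

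### Walks and Rows

Fix integers $h\ge0$ and $k\ge1$, and powers of two $T,D,Q\ge2$. Put

$$K=T^{h+1},\qquad N=DQ=2^L.$$

Assume that $Q\le D^k$ and, if $h\ge1$, that $N\le T^{k+1}$.

A *state* is a string of $L$ bits. A *walk* is a sequence $v\in\{0,1\}^K$. Its states are $s_0=0$ and, for $t\ge1$, the string $s_t$ obtained from $s_{t-1}$ by deleting the first bit and appending $v_t$.

An *interval of level* $\ell$, where $0\le\ell\le h+1$, is a subset of $\{1,\ldots,K\}$ of the form $\{jT^\ell+1,\ldots,(j+1)T^\ell\}$. If $\ell\ge1$, it consists of $T$ intervals of level $\ell-1$. We call these its *children*, and label them by the elements of $\mathbb F_T$. The *entry state* of a walk in an interval is its state just before the first step of the interval.

If $h\ge1$, assign to the states $s$ distinct polynomials $P_s$ over $\mathbb F_T$ of degree at most $k$. The *row* of a walk at step $t$ is the vector $r_t\in\mathbb F_T^h$ whose $\ell$th component is $P_s(j)$. Here $s$ is the entry state in the level $\ell$ interval containing $t$, and $j$ is the label of its child containing $t$. If $h=0$, there is only one row.

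Given two walks $v$ and $v^*$, we call step $t$:

(1) A *conflict* if $r_t=r_t^*$, $s_{t-1}=s_{t-1}^*$, and $v_t\ne v_t^*$.

(2) A *collision* if $r_t=r_t^*$ and $s_{t-1}\ne s_{t-1}^*$.

There are fewer than $K$ rows and $2^K$ walks, so two walks may collide many times. The next proposition shows that they can do so only by also having many conflicts.

**Proposition 5.2:** Let $G=(h+1)k^hT$. For any two distinct walks,

$$(\text{number of collisions})\le G\cdot(\text{number of conflicts})-1.$$

**Proof:** Define the *score* of an interval to be its number of collisions minus $G$ times its number of conflicts. On an interval of level $\ell$, the row components with index greater than $\ell$ are constant. Call the interval *aligned* if these components agree for the two walks. Intervals of levels $h$ and $h+1$ are always aligned. An interval that is not aligned has score 0.

We prove two claims for aligned intervals of level $\ell$, by induction on $\ell$.

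(i) If the entry states agree and the walks differ at some step of the interval, the score is at most $-G+(T-1)\sum_{j<\ell}k^j$. This number is at most $-1$.

(ii) If $\ell\le h$, the score is at most $k^\ell$.

Both claims are immediate for $\ell=0$. Let $\ell\ge1$.

Under the hypothesis of (i), all children are aligned. Those preceding the first difference have score 0. Claim (i) applies to the child containing the first difference, and each later child has score at most $k^{\ell-1}$. Adding these bounds proves (i).

For (ii), if the entry states agree, the score is either 0 or, by (i), negative. If they differ, their polynomials agree at no more than $k$ points. Then at most $k$ children are aligned, and each has score at most $k^{\ell-1}$.

The proposition is claim (i) for the interval $\{1,\ldots,K\}$. **Q.E.D.**

### The Instances

Let $d\ge3$ and $\gamma=Q^{-2/(d-2)}/(2d)$. There are unit vectors $\omega_1,\ldots,\omega_Q\in\Re^{d-1}$ with $\omega_a'\omega_{\bar a}\le1-\gamma$ for $a\ne\bar a$. Indeed, take a regular grid with $\lceil Q^{1/(d-2)}\rceil$ points per side in the cube $[0,(d-2)^{-1/2}]^{d-2}$, and lift it to the unit sphere. The squared distances between its points are at least $2\gamma$. Put

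$$u_a=\frac{(\omega_a,\,1)}{\sqrt2},\qquad w_a=\frac{(\omega_a,\,\gamma-1)}{\sqrt2}.$$

These vectors lie in $B$, and

$$w_a'u_a=\gamma/2,\qquad-1\le w_a'u_{\bar a}\le0\quad\text{for }a\ne\bar a.\tag{5.1}$$

Thus each of the $Q$ rays through the $u_a$ can be penalized without penalizing the others. This is where three dimensions are needed.

To distribute the tables among the blocks, we use graphs of polynomials, as in the designs of Nisan and Wigderson [NiW94]. Choose distinct polynomials $\pi_1,\ldots,\pi_Q$ over $\mathbb F_D$, of degree at most $k$ and with zero constant term. Identify the $N$ states with the $N$ polynomials $\pi_a+\text{constant}$. Denote the polynomial of state $s$ by $p_s$, and its index $a$ by $a(s)$.

There are $M=2KT^hD^2$ *private blocks*, indexed by

$$i=(t,r,\beta,\xi,\zeta)\in\{1,\ldots,K\}\times\mathbb F_T^h\times\{0,1\}\times\mathbb F_D\times\mathbb F_D.$$

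Block $i$ *serves* the states $s$ with $p_s(\xi)=\zeta$. It serves exactly one state of each index $a$. It holds bits $Y_{i,1},\ldots,Y_{i,Q}$, and its cost is

$$f_i(x_i)=\max\big(\{0\}\cup\{w_a'x_i\mid Y_{i,a}=1\}\big).\tag{5.2}$$

There is also a *terminal block*, whose cost is its first coordinate.

Given a walk $v$ and sets $H_1,\ldots,H_K\subset\mathbb F_D$ of size $D/2$, define a point $x(v,H)$ as follows. For each $t$ and each $\xi\in H_t$, the block

$$\big(t,\ r_t,\ v_t,\ \xi,\ p_{s_{t-1}}(\xi)\big)\tag{5.3}$$

has the value $u_{a(s_{t-1})}$. All other private blocks are zero, and the terminal block is $(v_K,0,\ldots,0)$. Let $X$ be the convex hull of all these points. It does not depend on $Y$.

We now choose $Y$ at random. Fix $\eta\in(0,1/2]$. Let $V_t(s)$ be independent fair bits, one for each step $t$ and state $s$. They define the *true walk* $v^*$ by $v_t^*=V_t(s_{t-1}^*)$. Given $V$, the bits $Y_{i,a}$ are independent. If $i=(t,r,\beta,\xi,\zeta)$ serves $s$, then

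$$P(Y_{i,a(s)}=1\mid V)=\begin{cases}(1-\eta)/2&\text{if }\beta=V_t(s),\\(1+\eta)/2&\text{otherwise.}\end{cases}$$

We call $Y_{i,a(s)}$ a *copy* of $V_t(s)$. No block holds two copies of the same bit.

**Proposition 5.3:** Assume that

$$\eta^2D\ge8\ln(40K),\qquad\gamma\eta D\ge8kG.\tag{5.4}$$

Then $f^*=v_K^*$ with probability at least $19/20$.

**Proof:** For each $t$, call the $D$ blocks (5.3) of the true walk, with $\xi\in\mathbb F_D$, the *right* blocks. Replacing $v_t^*$ by $1-v_t^*$ gives the $D$ *wrong* blocks. Call one of these $2D$ blocks *marked* if its copy of $V_t(s_{t-1}^*)$ equals 1.

Condition on $V$ and apply Hoeffding's inequality. Except with probability $2Ke^{-\eta^2D/8}\le1/20$, at every step at most $D/2$ right blocks are marked, and at least $D/2+\eta D/4$ wrong blocks are marked. Assume that this event occurs.

Choose each $H_t$ so that it uses only unmarked right blocks. By Eq. (5.1), all private costs vanish at $x(v^*,H)$. Hence $f^*\le v_K^*$.

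For the reverse inequality we construct a dual vector. Put $\lambda_i=w_{a(s_{t-1}^*)}$ on the marked wrong blocks of step $t$, and $\lambda_i=0$ on the other private blocks. On the terminal block put $\lambda_i=(1,0,\ldots,0)$. Then $F(x)\ge\lambda'x$ for all $x$.

Consider the contribution of step $t$ to $\lambda'x(v,H)$.

(1) If $t$ is a conflict of $v$ and $v^*$, then $H_t$ uses at least $\eta D/4$ marked wrong blocks. The contribution is at least $\gamma\eta D/8\ge kG$.

(2) If $t$ is a collision, the polynomials of the two states agree at no more than $k$ points. The contribution is at least $-k$.

(3) In all other cases $\lambda$ and $x(v,H)$ use different blocks at step $t$, and the contribution is 0.

The terminal block contributes $v_K\ge0$. By Prop. 5.2, we have $\lambda'x(v,H)\ge1$ if $v\ne v^*$, while $\lambda'x(v^*,H)=v_K^*$. Thus $\lambda'x\ge v_K^*$ on all of $X$. **Q.E.D.**

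### The Information in the Messages

Fix a deterministic protocol. Let $\Pi_j$ be the transcript of its first $j$ rounds, and let $\Pi=\Pi_R$. We allow any number of additional blocks with fixed costs. Their messages are determined by the earlier rounds, so the entropy of $\Pi$ is at most $MRb$.

We use the usual *product property* of protocols. The event that $\Pi_j$ has a given value is an intersection of events, each involving the data of one block: namely, that this block sends the recorded messages in response to the recorded history.

The next proposition is a version of the distributed data processing inequality of Braverman et al. [BGM16]. We give a direct proof for our case.

**Proposition 5.4:** We have $\displaystyle\sum_{t,s}I\big(V_t(s);\Pi\big)\le32\eta^2MRb$.

**Proof:** Fix $(t,s)$, and condition on all the other bits of $V$. Let $\mathcal P_\beta$ be the law of $\Pi$ given $V_t(s)=\beta$. For a copy $Y_c$ of $V_t(s)$, let $\mathcal P_\beta^c$ be the law obtained from $\mathcal P_\beta$ by reversing the bias of $Y_c$ alone.

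By the product property, the probability of each transcript is a product of one factor per block. Since the copies lie in distinct blocks, $\mathcal P_\beta/\mathcal P_{1-\beta}=\prod_c\mathcal P_\beta/\mathcal P_\beta^c$ on the common support of these laws. Therefore

$$\mathrm{KL}(\mathcal P_\beta\|\mathcal P_{1-\beta})=\sum_c\mathrm{KL}(\mathcal P_\beta\|\mathcal P_\beta^c).\tag{5.5}$$

Fix $\beta$ and $c$. Let $A_0$ and $A_1$ be the laws of $\Pi$ given, in addition, $Y_c=0$ and $Y_c=1$. Put $J=\sum(\sqrt{A_0}-\sqrt{A_1})^2$, where the sum is over transcripts. Both $\mathcal P_\beta$ and $\mathcal P_\beta^c$ are mixtures of $A_0$ and $A_1$ with weights at least $1/4$, and their difference is $\pm\eta(A_1-A_0)$. Bounding relative entropy by the $\chi^2$ divergence, we obtain

$$\mathrm{KL}(\mathcal P_\beta\|\mathcal P_\beta^c)\le4\eta^2\sum\frac{(A_1-A_0)^2}{A_0+A_1}\le8\eta^2J.$$

On the other hand, $\mathrm{KL}(A\|\mathcal P)\ge\sum(\sqrt A-\sqrt{\mathcal P})^2$ for any two laws. Hence the mutual information of $Y_c$ and $\Pi$, at the given value of $V$, is at least

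$$\tfrac14\big(\mathrm{KL}(A_0\|\mathcal P_\beta)+\mathrm{KL}(A_1\|\mathcal P_\beta)\big)\ge J/8.$$

The bits of $V$ are independent, so conditioning on the others cannot decrease $I(V_t(s);\Pi)$. Using also the convexity of relative entropy and Eq. (5.5), we obtain

$$I\big(V_t(s);\Pi\big)\le\tfrac12E\big[\mathrm{KL}(\mathcal P_\beta\|\mathcal P_{1-\beta})\big]\le32\eta^2\sum_cI(Y_c;\Pi\mid V).$$

Now add over $(t,s)$. Each bit of $Y$ appears once, and these bits are independent given $V$. The sum of the terms $I(Y_c;\Pi\mid V)$ is therefore at most $I(Y;\Pi\mid V)\le MRb$. **Q.E.D.**

**Proposition 5.5:** Assume Eq. (5.4) and

$$K\ge(R+1)L,\qquad N\ge1600\,\eta^2KMRb.\tag{5.6}$$

Then no protocol with $R$ rounds and message length $b$ attains accuracy $1/3$.

**Proof:** Suppose that one does. By Prop. 5.3, rounding its output gives $v_K^*$ with probability at least $(19/20)(2/3)>3/5$. By fixing the random bits, we obtain a deterministic protocol with the same property.

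Put $t_j=K-(R-j)L$ for $j=0,\ldots,R$. Let $\delta_j$ be the expected total variation distance between the uniform law and the law of $s_{t_j}^*$ given $\Pi_j$. Since $t_0\ge L$, we have $\delta_0=0$. The probability of guessing $v_K^*$ from $\Pi$ is at most $1/2+\delta_R$. It therefore suffices to show that $\delta_R\le1/10$.

Let $Z_t$ consist of the table $V_t$ and all copies of its bits. The variables $Z_1,\ldots,Z_K$ are independent. By the product property, they remain independent given any $\Pi_j$.

Fix $j\ge1$. For $t_{j-1}<t\le t_j$, put $\rho_t(s)=P(V_t(s)=1\mid\Pi_j)$. Given $\Pi_j$, the true walk moves during these steps as a Markov chain that appends the bit 1 with probability $\rho_t(s)$. Let $e_j(s)$ be the total variation distance from uniform of the final state of this chain, when it starts at $s$.

A chain that appends fair bits is uniform after $L$ steps, and it stays uniform if it starts uniform. Coupling the two chains until they first differ gives

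$$\frac1N\sum_se_j(s)\le\frac1N\sum_{t_{j-1}<t\le t_j}\ \sum_s\big|\rho_t(s)-\tfrac12\big|.\tag{5.7}$$

By the product property, $\rho_t$ is determined by $\Pi_{j-1}$ and the round $j$ messages of the blocks of step $t$. So the function $e_j$ is determined by $\Pi_{j-1}$ and the $Z_t$ with $t_{j-1}<t\le t_j$. The state $s_{t_{j-1}}^*$ depends only on earlier $Z_t$, and is therefore independent of $e_j$ given $\Pi_{j-1}$. Using the convexity of total variation distance and the bounds $0\le e_j\le1$, we obtain

$$\delta_j\le E\big[e_j(s_{t_{j-1}}^*)\big]\le\delta_{j-1}+E\Big[\frac1N\sum_se_j(s)\Big].\tag{5.8}$$

Pinsker's inequality gives $E|\rho_t(s)-\frac12|\le\sqrt{I(V_t(s);\Pi)/2}$. We add Eq. (5.8) over $j$, and use Eq. (5.7), the Cauchy-Schwarz inequality, and Prop. 5.4:

$$\delta_R\le\frac1N\sqrt{KN\cdot16\eta^2MRb}\le\frac1{10}.$$

**Q.E.D.**

### Choice of the Parameters

**Proof of Prop. 5.1:** We begin with (b). Choose $h\ge1$ with $\theta(2h+6)<h+1$, an integer $k>(2h+6)(\kappa+2)$, and $d=4k+2$. Given $m$, let $T$ be the largest power of two with $T^{2h+6}\le m$, so that $m=O(T^{2h+6})$. Put

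$$D=T^2,\qquad Q=T^{k-2},\qquad N=T^k,\qquad\eta=1/2.$$

For large $m$, the number of blocks is $M+1=2T^{2h+5}+1\le m$. We bring it to $m$ by adding blocks fixed at zero.

We have $\gamma\ge T^{-1/2}/(2d)$, so $\gamma\eta D\ge T^{3/2}/(4d)$, whereas $G=O(T)$. Also $\eta^2D=T^2/4$, whereas $\ln K=O(\log T)$. Thus Eq. (5.4) holds for large $m$.

Next, $(R+1)L=O(T^{\theta(2h+6)}\log T)$, which is at most $K$ for large $m$. In that case $KR\le K^2\le m$, so $KMRb\le m^{\kappa+2}=o(N)$. Thus Eq. (5.6) holds, and Prop. 5.5 applies.

For (a) we may take $d=3$, since further coordinates can be fixed at zero. Let $h=0$ and $k=1$, so that $G=T=K$, $M=2KD^2$, and $\gamma=1/(6Q^2)$. Put $n=m^{1/42}$. Let $K$ and $Q$ be the smallest powers of two that are at least $n\ln^2n$ and $n^4\ln^6n$, respectively. Put

$$D=K^2Q^4,\qquad\eta=4\sqrt{(\ln n)/D}.$$

For large $n$ we have

$$\eta^2D=16\ln n\ge8\ln(40K),\qquad\gamma\eta D=\tfrac23K\sqrt{\ln n}\ge8K,$$

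which is Eq. (5.4). Since $L=O(\ln n)$ and $R\le n$, the first inequality of Eq. (5.6) holds. The second is equivalent to $Q\ge51200\,K^2Rb\ln n$. Its right side is $O(n^4\ln^5n)$, so it also holds.

It remains to obtain the form (1.2). Consider the layered graph with an arc $e=(t,s,\beta)$ for each step $t$, state $s$, and appended bit $\beta$. Introduce variables $z_e,y_{e,\xi},\bar y_{e,\xi}\in[0,1]$, where $\xi\in\mathbb F_D$. Require that $z$ be a unit flow from the initial state to the last layer, and that

$$y_{e,\xi}+\bar y_{e,\xi}=z_e,\qquad\sum_\xi y_{e,\xi}=\frac D2z_e,\qquad x_{(t,\beta,\xi,\zeta)}=\sum_{\{s\mid p_s(\xi)=\zeta\}}y_{(t,s,\beta),\xi}\,u_{a(s)}.\tag{5.9}$$

Here the row index is omitted. The terminal block is required to equal $\big(\sum_sz_{(K,s,1)},0,0\big)$.

A unit flow is a convex combination of walks. When $z_e>0$, the vector $y_e/z_e$ is a convex combination of indicator vectors of sets of size $D/2$. Hence the projection of this system on the variables $x$ is exactly the polytope constructed earlier.

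Represent each new variable $\alpha\in[0,1]$ by a block $(2\alpha-1,0,0)\in B$ with zero cost. The feasible set now has the form (1.2), and the optimal value is unchanged. The number of blocks is

$$O(KND)=O(K^5Q^9)=O(n^{41}\ln^{64}n),$$

which is at most $m$ for large $m$. We pad as before and apply Prop. 5.5. **Q.E.D.**

The exponent $1/42$ has not been optimized, and we do not know the correct exponent for any fixed $d\ge3$. We also do not know whether part (b) holds for sets of the form (1.2).

### Some Special Cases

Although Definition 2.1 counts bits, the lower bounds also cover methods that receive exact real answers from the usual oracles. Each function (5.2) is a maximum of linear functions drawn from a known list of $Q+1$. Its value and a subgradient at a given point are specified by naming one active function. Its proximal point is specified by naming at most $d+1$ active functions, by Carathéodory's theorem. Each such answer takes $O(\log m)$ bits. Thus Prop. 5.1 applies to cutting plane, bundle, and proximal splitting methods that make up to a small constant times $b/\log m$ such calls per block in each round.

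**Example 5.1: (Multicommodity Network Flows)**

Consider a known network with $m$ arcs and $d$ commodities, with given supplies. The flow vector of each arc, whose components may have either sign, lies in a known closed convex subset of $B$. Its cost is a private convex 1-Lipschitz function of the whole vector. For two commodities, Prop. 3.2 gives accuracy $\epsilon$ in $O(\log(m/\epsilon))$ rounds on every network with a feasible flow.

For three commodities and large $m$, there are networks on which no protocol with $R,b\le m^{1/42}$ attains accuracy $1/(3m)$. To see this, we realize the system in the proof of Prop. 5.1(a) as a network. Create a ground node, a node for each scalar equation, and a node for each private or terminal block. Join each block node to the ground by an arc carrying the cost of that block. The right sides of the scalar equations become demands for the first commodity, balanced at the ground.

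Each variable $\alpha\in[0,1]$ must deliver flows $\alpha c_1,\ldots,\alpha c_p$ to certain nodes, where the $c_j\in\Re^3$ are its nonzero coefficient vectors. Choose $a_0\in B$ so that each $a_j=a_{j-1}-c_j$ is linearly independent of $c_j$. This excludes only finitely many lines. Add a path from the ground to the ground, whose successive arcs are restricted to the segments $[0,a_0],\ldots,[0,a_p]$. From its $j$th inner node, add an arc restricted to $[0,c_j]$, leading to the required node. Conservation of flow forces all these arcs to carry the same fraction $\alpha$ of their segments.

The network has $O(n^{41}\ln^{64}n)$ arcs, and its flows have norm $O(D)$. Pad it to $m$ arcs and scale all flows by $1/m$, so that they lie in $B$. The costs are positively homogeneous, so the optimal value is also scaled by $1/m$, and Prop. 5.5 gives the assertion.
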